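# A Layered Predictor-corrector Interior-point Algorithm for Linear Optimization: Fewer than $\sqrt nL$ Iterations for High Accuracy and Small Circuit Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide neighborhood predictor-corrector algorithms for linear optimization with $n$ variables reach a duality gap $\epsilon$ in $O(\sqrt n\log((x^0)^Ts^0/\epsilon))$ iterations. We give a deterministic algorithm that, from any strictly feasible point, needs
$$O\big(\min\{\sqrt n\,L,\ (nL)^{5/7}\ell^{6/7}+n^{1/3}\ell^{2/3}L\}\big)$$
iterations. Here $L$ is $\log((x^0)^Ts^0/\epsilon)$ plus a logarithmic term for the spread of the starting point, $\ell=\log(n\kappa)$, and $\kappa$ is the circuit imbalance of the constraint matrix. An iteration solves one Newton system in at most $3n$ variables, in exact arithmetic. The intermediate iterates belong to auxiliary problems. If $\kappa$ is polynomial in $n$, as it is for totally unimodular matrices, the gain over $\sqrt nL$ is polynomial for $L\ge n^{3/4+\delta}$ with fixed $\delta>0$. If in addition $L\ge n$, the bound is $O(n^{3/7}L\log^{6/7}n)$.

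***Keywords**: Linear optimization, Interior-point methods, Predictor-corrector methods, Circuit imbalance, Iteration complexity.*

## 1. Introduction

Karmarkar [12] started the modern theory of interior-point methods for linear optimization (LO), and Renegar [17] obtained the iteration bound $O(\sqrt nL)$. The predictor-corrector method of Mizuno et al. [15] attains this bound in a small neighborhood of the central path. Ai and Zhang [2] attained it in a wide neighborhood, and Darvay and Takács [9] in a still wider one. For the latter neighborhood, Abedi and Kheirfam [1, Theorem 1] give a predictor-corrector algorithm with the bound
$$O\Big(\sqrt n\log\frac{(x^0)^Ts^0}{\epsilon}\Big).\tag{1}$$

Several later or parallel lines of work improve on (1) under other parameters. Lee and Sidford [13] replace $\sqrt n$ by the square root of the rank, up to logarithmic factors. Following Tardos [18], Vavasis and Ye [19] obtained a bound that depends only on the matrix. Dadush et al. [5] reduced it to $O(n^{2.5}\log n\log(\bar\chi^*+n))$, where $\log(\bar\chi^*+n)=O(\log(n\kappa))$; see also [7]. The bounds in [3, 6] depend on the straight line complexity of the instance. Two recent preprints concern total arithmetic cost, which we do not claim to improve: [20] announces a strongly polynomial algorithm with exponent 50, and [21] an algorithm running in matrix multiplication time. For totally unimodular matrices with rank proportional to $n$ and $L$ of order $n$, none of these worst-case iteration bounds is polynomially below $\sqrt nL$.

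In this paper we go below that bound. For a strictly feasible starting point and $0<\epsilon\le(x^0)^Ts^0$, put
$$L=\log\frac{(x^0)^Ts^0}{\epsilon}+\log\frac{(x^0)^Ts^0}{x^0_{\min}s^0_{\min}}.\tag{2}$$
The second term equals $\log n$ when $x^0$ and $s^0$ are multiples of the all-one vector. Theorem 2 finds a feasible pair with gap at most $\epsilon$ within the bound stated in the abstract, without knowledge of $\kappa$. For polynomial $\kappa$ and $L=n$, this is $n^{10/7}$ iterations instead of $n^{3/2}$, up to logarithmic factors. We obtain no gain over $\sqrt nL$ when $L\le n^{3/4}\ell^3$ or $\ell\ge n^{1/4}$.

The algorithm rests on one observation. An optimal pair has at most $n$ nonzero entries, so when $L$ is large, most ranges of magnitude contain few of them. On such a range, a predictor guesses the optimal partition by long steps that ignore a few sign constraints. A corrector then checks the guess, which is cheaper than finding it.

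We use several known ideas. The long steps follow Darvay's direction [8] along a sequence of targets, as in [11]. Mądry [14] lengthened the steps for maximum flow by altering a few congested coordinates, and our ignored constraints play a similar role. They are selected by Clarkson's weight doubling [4]. Layers, the box extension and repeated guessing of the condition number come from [19], and the proximity argument is of the type used in [7, 18].

Sect. 2 fixes the setting and Sect. 3 describes the algorithm. Sect. 4 contains the analysis. Sect. 5 compares the bounds, and Sect. 6 concludes.

Products, quotients, roots and inequalities of vectors are componentwise. We write $\|\cdot\|$ for the Euclidean norm, $e$ for the all-one vector, $e_B$ for the indicator vector of a set $B$, and $\bar B$ for its complement. The symbol $\operatorname{dist}$ denotes distance in the maximum norm.

## 2. Preliminaries

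Let $A\in\mathbb R^{m\times n}$ have full row rank, with $n\ge2$, and consider
$$(P)\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\ \ \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$
A strictly feasible point $(x^0,y^0,s^0)$ is given. We omit $y$, which is determined by $s$.

A *problem* is a triple $(U,d,f)$ consisting of a subspace $U\subseteq\mathbb R^E$ and two vectors. Its affine spaces are $d+U$ and $f+U^\perp$. Thus $(P)$ and $(D)$ form the problem $(\ker A,x^0,s^0)$. We use three notions.

- A pair $(x,s)$ is *$\gamma$-feasible* if $\operatorname{dist}(x-d,U)\le\gamma$ and $\operatorname{dist}(s-f,U^\perp)\le\gamma$. No signs are imposed.
- A *$\gamma$-solution* is a nonnegative $\gamma$-feasible pair with $xs=0$.
- A set $B\subseteq E$ is *$\theta$-correct* for $(x,s)$ if $x_i\le\theta$ for $i\notin B$ and $s_i\le\theta$ for $i\in B$.

An *iteration* is the solution of one Newton system
$$\Delta x\in U,\qquad\Delta s\in U^\perp,\qquad \Delta x/D+D\Delta s=g\qquad(D>0)\tag{3}$$
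in at most $3n$ variables. Systems on disjoint sets of variables form one block-diagonal system of this type.

An *elementary vector* of $U$ is a nonzero vector of $U$ with minimal support. The *circuit imbalance* $\kappa(U)$ is the largest ratio of the absolute values of two nonzero entries of an elementary vector, with $\kappa(\{0\})=1$. Put $\kappa=\kappa(\ker A)$. Totally unimodular matrices have $\kappa=1$. Until Theorem 2, we assume that a number $H\ge20n^2\kappa$ is given, and we set
$$\ell=\log H,\qquad Q=H^6,\qquad K=Q^7,\qquad M=K^2.$$

A *tableau* of $U$ is a matrix $T$ with $\ker T=U$ whose columns in some basis $J$ form the identity. Its rows are indexed by $J$. It is *adapted* to a chain of index sets if, for each set $B$ of the chain, the columns in $J\cap B$ span those in $B$. One Gaussian elimination produces such a tableau.

Suppose the indices are split into $F,E',Z$, and $T$ is adapted to $F\subseteq F\cup E'$. Let $T'$ be its submatrix with rows $J\cap E'$ and columns $E'$. The *minor* $(U',d',f')$ on $E'$ is given by
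$$U'=\ker T',\qquad d'_{J\cap E'}=(Td)_{J\cap E'},\qquad d'_{E'\setminus J}=0,\qquad f'=(f-T^Tf_J)_{E'}.\tag{4}$$

## 3. Layered predictor-corrector algorithm

The algorithm has two integer parameters, $k\ge1$ and a power of two $h\ge1$.

### 3.1. A barrier procedure and a test

The procedure $\mathrm{Barrier}(U,d,f;\gamma)$ divides $d$ and $f$ by $\gamma$ and multiplies its output by $\gamma$, so we describe it for $\gamma=1$. Exchanging primal and dual if necessary, assume $\|d\|_\infty\le\|f\|_\infty$. Put
$$X=H^8\max\{1,\|d\|_\infty\},\qquad S=H^8\max\{1,\|f\|_\infty\}.$$
The *extended problem* $(\tilde U,\tilde d,\tilde f)$ has three blocks of variables, with $\tilde d=(Xe,Xe-d,Xe)$ and $\tilde f=(f+Se,Se,Se)$. Its affine spaces are
$$x^{(1)}-x^{(2)}\in d+U,\quad x^{(1)}+x^{(3)}=2Xe;\qquad s^{(1)}-s^{(3)}-f=Se-s^{(2)}\in U^\perp.\tag{5}$$
On its primal affine space we minimize
$$\varphi(x)=\mu^{-1}\Big(\tilde f^Tx-\sum_i\omega_i\log x_i\Big).$$

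---
**Barrier**

1. Set $x=\tilde d$, $\mu=XS$, $\omega=\mu e$ and $\alpha=\min\{1,\sqrt{\log S/(n\log X)}\}$. Let $I$ contain all indices.
2. While $\mu>4H^8$, perform a *stage*. Remove from $I$ every $i$ with $x_i\le1$. Divide $\mu$ by $1+\alpha$ and set $\omega_i=\mu$ for $i\in I$. Take damped Newton steps for $\varphi$ until the Newton decrement is at most $1/4$.
3. With the last Newton direction $\Delta x$, set $s=\omega(e-\Delta x/x)/x$. Then set $x_i=0$ for $i\notin I$, and return $(x^{(1)},s^{(1)})$.

---

The procedure $\mathrm{Test}(B,\gamma)$ takes $x'$ from $\mathrm{Barrier}(U,d,Q^2\gamma e_{\bar B};\gamma)$ and $s'$ from $\mathrm{Barrier}(U,Q^2\gamma e_B,f;\gamma)$. If $B$ is $Q\gamma$-correct for $(x',s')$, it returns $(x'e_B,s'e_{\bar B})$. Otherwise it fails.

### 3.2. Long steps with frozen coordinates

A *trial* takes a positive pair $(x^0,s^0)$, weights $w\ge e$, a number $0<\eta\le1/2$, and positive numbers $t_-,t_+,t_*$ with
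$$t_-\sqrt w\le\sqrt{x^0s^0}\le t_+\sqrt w,\qquad t_*\le t_+.$$
A sequence $t_j$ first rises from $t_0=t_-$ to $t_+$ and then falls to $t_*$. It moves by factors $1+\eta$, and the last step of each phase is shortened. The targets are $\nu^j=\max\{\sqrt{x^0s^0},t_j\sqrt w\}$ in the first phase and $\nu^j=t_j\sqrt w$ in the second.

---
**Trial**

Set $D=\sqrt{x^0/s^0}$ and $V=\emptyset$. For $j=1,2,\dots$:

1. Find $x\in x^0+U$ and $s\in s^0+U^\perp$ with $x/D+Ds=2\nu^j$. Define $z$ by $x/D=\nu^j+z$ and $Ds=\nu^j-z$.
2. For each $i\notin V$: if $|z_i|>\nu^j_i/2$, add $i$ to $V$; otherwise set $D_i=\sqrt{x_i/s_i}$.

Return $(x,s)$ and the set $V$ of *frozen* indices.

---

Outside $V$, Step 1 is Darvay's equation $s\Delta x+x\Delta s=2(\nu^j\sqrt{xs}-xs)$. On $V$ the scaling stays fixed, and the variables may become negative.

### 3.3. Predictor and corrector on one layer

Given a problem $(U,d,f)$, put $R=\max\{1,\|d\|_\infty,\|f\|_\infty\}$ and $\Lambda=2\log(nH^9R)$.

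---
**Layer**

If $\min\{\|d\|_\infty,\|f\|_\infty\}\le M^3$, take $(x,s)$ from $\mathrm{Barrier}(U,d,f;1)$ and return $\{i:x_i\ge s_i\}$.

**Predictor step**

1. Take $x$ from $\mathrm{Barrier}(U,d,0;1)$ and $s$ from $\mathrm{Barrier}(U,0,f;1)$. Set $w=e$.
2. Run $\lceil3k\log_2n\rceil$ trials from $(x+e,s+e)$, with $\eta=1/(2000k\Lambda)$, $t_-=1/n$, $t_+=H^9R$ and $t_*=2HQ$. After each trial, record the set $\{i:x_i\ge s_i\}$ of its output and double $w_i$ for $i\in V$.
3. Let $B$ consist of the indices that lie in more than half of the recorded sets.

**Corrector step**

4. Run $\mathrm{Test}(B,Q^3)$. If it fails, then fail. Otherwise let $(x',s')$ be its output.
5. Put $F=\{i:x'_i>Q^5\}$ and $Z=\{i:s'_i>Q^5\}$. Form the minor on the remaining set $E'$, and apply Barrier to it with $\gamma=Q^6$, obtaining $(x,s)$.
6. Return $F\cup\{i\in E':x_i\ge s_i\}$.

---

### 3.4. The main algorithm

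Put $g_0=(x^0)^Ts^0$ and $\rho=x^0_{\min}s^0_{\min}/g_0$. Multiply all primal vectors by $s^0_{\min}/g_0$ and all dual vectors by $x^0_{\min}/g_0$. After this scaling,
$$\rho e\le x^0,s^0\le e,\qquad (x^0)^Ts^0=\rho,$$
and the required gap is $\bar\epsilon\rho$, where $\bar\epsilon=\epsilon/g_0$. Let $\lambda=\rho\bar\epsilon/4$, and let $P$ be the least integer with $2nQM^{-P}\le\lambda\rho$. Since $L=\log(1/(\rho\bar\epsilon))$, we have $P=O(1+L/\ell)$.

The algorithm maintains a *grid* of integers, initially $h\mathbb Z$. Let $\operatorname{next}(p)$ be the second smallest grid point greater than $p$. After $r$ successful rounds, the algorithm holds a chain
$$\emptyset=B_0\subseteq B_1\subseteq\dots\subseteq B_{r+1}=\{1,\dots,n\}$$
and a pair $(p_j,q_j)$ for each $B_j$. The end pairs are always $(0,\infty)$ and $(\infty,0)$. The sets $E_j=B_j\setminus B_{j-1}$ are the *layers*.

---
**Layered predictor-corrector algorithm**

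Start with $r=0$. While no $j$ has $p_j,q_j\ge P$, perform a *round*:

1. For $j=1,\dots,r+1$, put
$$p'_j=\min\{p_j-1,\operatorname{next}(p_{j-1})\},\qquad q'_j=\min\{q_{j-1}-1,\operatorname{next}(q_j)\}.$$
2. From a tableau adapted to the chain, form the minor on each $E_j$, with $F=B_{j-1}$ and $Z=\bar B_j$. Multiply its primal data by $KM^{p'_j}$ and its dual data by $KM^{q'_j}$.
3. Run Layer on all nonempty minors simultaneously, obtaining sets $C_j$. Put $C_j=\emptyset$ for an empty layer.
4. If some layer fails, choose one such $j$. Consider the two grid intervals ending at $\operatorname{next}(p_{j-1})$ and the two ending at $\operatorname{next}(q_j)$. Bisect those of length at least 2, and keep the chain.
5. If no layer fails, form the new chain from the sets $B_{j-1}\cup C_j$ with the pairs $(p'_j,q'_j)$, together with the two end sets. Increase $r$ by one.

Finally, run $\mathrm{Test}(B_j,M^{-P})$ on the whole problem for an index with $p_j,q_j\ge P$. Project its output orthogonally onto the two affine spaces, obtaining $(\hat x,\hat s)$. Return $(1-\lambda)(\hat x,\hat s)+\lambda(x^0,s^0)$.

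---

Here "the two grid intervals ending at" a point means the two consecutive intervals immediately to its left. Besides Newton systems, a round uses two Gaussian eliminations, matrix-vector operations and integer bookkeeping.

## 4. Analysis of the algorithm

We begin with two known results and two technical lemmas.

**Proposition 1.** (See [7, Sect. 2] and [10].) Let $U\subseteq\mathbb R^E$.

1. Every $u\in U$ is a sum of at most $|E|$ elementary vectors whose nonzero entries have the signs of the corresponding entries of $u$.
2. $\kappa(U^\perp)=\kappa(U)$.
3. The entries of any tableau of $U$ have absolute value at most $\kappa(U)$.
4. The subspace of a minor has circuit imbalance at most $\kappa(U)$.

The extended problem also has $\kappa(\tilde U)\le\kappa(U)$. Indeed, an elementary vector of $\tilde U$ either has nonzero entries of equal absolute value, or consists of signed copies of the entries of an elementary vector of $U$. Thus every problem below has imbalance at most $\kappa$. The extended problems have at most $3n$ variables, and all others have at most $n$.

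**Proposition 2.** (Theorems 4.1.12 and 4.1.13 in [16].) Let $\varphi$ be as in Sect. 3.1, with $\omega\ge\mu e$, and let $x^c$ be its minimizer. Let $\delta=\|\sqrt{\omega/\mu}\,\Delta x/x\|$ be the Newton decrement at $x$. If $\delta>1/4$, the damped step $\Delta x/(1+\delta)$ preserves positivity and lowers $\varphi$ by at least $1/40$. If $\delta\le1/4$, then
$$\varphi(x)-\varphi(x^c)\le\tfrac1{16},\qquad \tfrac23x\le x^c\le\tfrac43x.$$

The next lemma shows that sign constraints are needed only on the support of the solution.

**Lemma 1.** Let $(x^*,s^*)$ be a $\gamma$-solution, and let $(x,s)$ be $\gamma$-feasible with $xs\le Ge$, where $G\ge0$. Suppose that for each $j$, either $x_j,s_j\ge0$ or $x^*_j=s^*_j=0$. Then
$$x_i\ge H\gamma\ \Rightarrow\ s_i^*\le H\gamma+G/\gamma,\qquad s_i\ge H\gamma\ \Rightarrow\ x_i^*\le H\gamma+G/\gamma.$$

**Proof.** By symmetry it suffices to prove the first implication. We may assume $s^*_i>0$, so that $x^*_i=0$.

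Choose $u\in U$ within distance $2\gamma$ of $x-x^*$. Proposition 1 gives an elementary vector $g$, with signs as in $u$, such that $|g|\le|u|$ and
$$g_i\ge(H-2)\gamma/(3n)\ge6n\kappa\gamma.$$
Its nonzero entries satisfy $4\gamma\le|g_j|\le\kappa g_i$. Hence $g_j=\theta_j(x_j-x^*_j)$ with $0\le\theta_j\le2$ for every $j$.

The sign assumption gives
$$(x_j-x_j^*)(s_j-s_j^*)=x_js_j-x_js_j^*-x_j^*s_j\le G.$$
Therefore $g_j(s_j-s^*_j)\le2G$ for every $j$. For $j=i$ we have the sharper bound $2G-g_is_i^*$. Since $s-s^*$ is within distance $2\gamma$ of $U^\perp$,
$$-6n\kappa\gamma g_i\le-2\gamma\|g\|_1\le g^T(s-s^*)\le6nG-g_is^*_i.$$
It follows that $s_i^*\le6n\kappa\gamma+6nG/g_i\le H\gamma+G/\gamma$. □

**Lemma 2.** For the minor (4), if $\operatorname{dist}(x-d,U)\le\gamma$ and $\|x_Z\|_\infty\le\gamma$, then
$$\operatorname{dist}(x_{E'}-d',U')\le2n\kappa\gamma,\qquad\|d'\|_\infty\le n\kappa(\|x_{E'}\|_\infty+2\gamma).$$
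The same statement holds with $s,f,U^\perp,F,f',U'^\perp$ in place of $x,d,U,Z,d',U'$.

**Proof.** Write $x-d-\zeta\in U$ with $\|\zeta\|_\infty\le\gamma$. A row $i\in J\cap E'$ of $T$ vanishes on $F$. Hence
$$d'_i=(T'x_{E'})_i+\sum_{l\in Z}T_{il}x_l-\sum_{l\notin F}T_{il}\zeta_l.$$
Both primal bounds follow from $|T_{il}|\le\kappa$ and the identity block of $T'$.

For the dual, write $s-f-\zeta\in U^\perp$ with $\|\zeta\|_\infty\le\gamma$. Then $f-T^Tf_J=(s-\zeta)-T^T(s-\zeta)_J$. Columns in $E'$ vanish in the rows $J\cap Z$. Hence, for $l\in E'$,
$$f'_l=s_l-(T'^Ts_{J\cap E'})_l-\sum_{i\in J\cap F}T_{il}s_i-\zeta_l+\sum_{i\in J}T_{il}\zeta_i.$$
For $l\in J$, both $f'_l$ and $s_l-(T'^Ts_{J\cap E'})_l$ are zero. For $l\notin J$, we use $|J|\le n-1$ and $|T_{il}|\le\kappa$. This gives both dual bounds. □

### 4.1. Analysis of the barrier procedure

The cost of Barrier is governed by the geometric mean of the primal and dual accuracies. It is therefore small when one of them is low.

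**Lemma 3.** Suppose the problem has a nonnegative $\gamma$-feasible pair. Put $\Lambda_d=\log(H+\|d\|_\infty/\gamma)$ and $\Lambda_f=\log(H+\|f\|_\infty/\gamma)$. Then Barrier takes
$$O\big(\sqrt{n\Lambda_d\Lambda_f}+\Lambda_d+\Lambda_f\big)$$
iterations, and its output $(x,s)$ has the following properties.

(a) It is nonnegative and $H^3\gamma$-feasible. Its entries are at most $2H^8\max\{\gamma,\|d\|_\infty,\|f\|_\infty\}$.

(b) $\max\{x_i,s_i\}\ge H^4\gamma$ for every $i$.

(c) For every $\gamma$-solution $(x^*,s^*)$, $x_i\ge H^4\gamma$ implies $s^*_i\le Q\gamma$, and $s_i\ge H^4\gamma$ implies $x_i^*\le Q\gamma$.

In particular, $\{i:x_i\ge s_i\}$ is $Q\gamma$-correct for every $\gamma$-solution.

**Proof.** Take $\gamma=1$ and $X\le S$. The initial decrement is at most $\|\tilde d\tilde f/\mu-e\|\le\sqrt{3n}H^{-8}\le1/4$. We regard the initialization as stage zero.

*Monotonicity.* Let $x^c$ be the minimizer in a stage with data $\mu,\omega,I$. Then $s^c=\omega/x^c$ is dual feasible. Let $(\bar x^c,\bar s^c)$ be the corresponding pair in a later stage. The two pairs satisfy
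$$\sum_i(x^c_i-\bar x^c_i)(s^c_i-\bar s^c_i)=0.$$
The terms with $i\notin I$ are nonpositive, because those weights have not changed. Hence
$$\sum_{i\in I}(x^c_i\bar s^c_i+\bar x^c_is^c_i)\le6n\mu.$$
Thus $\bar x^c_i\le6nx_i^c$ and $\bar s^c_i\le6ns^c_i$ for $i\in I$.

By Proposition 2, a coordinate removed from $I$ is at most $12n$ at the end of every later stage. A coordinate that stays in $I$ for a stage begins that stage above 1. The bound on $\bar s^c_i$ and the inequality $\alpha\le1$ show that it ends the stage above $1/(24n)$.

*Iteration count.* Consider a stage that moves $x$ to $\bar x$. Put $\psi(x)=-\sum_{i\in I}\log x_i$, with $I$ taken after the removals. The new function is $\bar\varphi=(1+\alpha)\varphi-\alpha\psi$, where $\varphi$ is the previous one. Hence
$$\bar\varphi(x)-\bar\varphi(\bar x)\le\tfrac18+\alpha\big(\psi(\bar x)-\psi(x)\big).$$
The stage therefore takes at most $6+40\alpha(\psi(\bar x)-\psi(x))$ iterations.

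Summed over the stages, the differences of $\psi$ telescope in each coordinate. Their total is at most $3n\log(48nX)$. There are $O(\alpha^{-1}\log S)$ stages, so the count is $O(\alpha^{-1}\log S+\alpha n\log X)$. The choice of $\alpha$ gives the stated bound.

*The output.* At the end, $2H^8<\mu\le4H^8$. The Newton equations make $s$ dual feasible. Before any coordinate is set to zero, $\frac34\omega\le xs\le\frac54\omega$, so $xs\ge H^8e$. For $i\notin I$ this gives $s_i\ge H^8/(12n)\ge H^4$. After the zeroing, the extended pair is therefore $H$-feasible, satisfies $xs\le5H^8e$, and has property (b).

The hypothesis says that changing $d$ and $f$ by at most 1 in each entry makes both primal and dual feasible. An optimal basis of the changed problem gives a 1-solution $(x^\circ,s^\circ)$. By Proposition 1,
$$\|x^\circ\|_\infty\le n\kappa(\|d\|_\infty+1),\qquad\|s^\circ\|_\infty\le n\kappa(\|f\|_\infty+1).$$
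Choose $u\in U^\perp$ within distance 1 of $s^\circ-f$. Then
$$\big((x^\circ,0,2Xe-x^\circ),\ (s^\circ,Se-u,0)\big)$$
is a 1-solution of the extended problem. Its blocks $2Xe-x^\circ$ and $Se-u$ are at least $H^8/2$, which exceeds $H^2+5H^7$.

Lemma 1 with $\gamma=H$ now gives $x^{(2)},s^{(3)}<H^2e$. By (5), the output is $(H^2+12n)$-feasible, with $x^{(1)}\le2Xe$ and $s^{(1)}\le2Se$. This proves (a). Finally, Lemma 1 with $\gamma=H^3$ and $G=5H^8$ proves (c), because $H^4+5H^5\le Q$. □

**Corollary 1.** Suppose the problem has a $\gamma$-solution, and put $\Lambda'=\Lambda_d+\Lambda_f$. Then $\mathrm{Test}(B,\gamma)$ takes $O(\sqrt{n\ell\Lambda'}+\Lambda')$ iterations. Any pair it returns is a $2Q\gamma$-solution. It does not fail if some $\gamma$-solution $(x^\circ,s^\circ)$ has $x^\circ_{\bar B}=0$ and $s^\circ_B=0$.

**Proof.** Both auxiliary problems have nonnegative $\gamma$-feasible pairs, and in each of them one of the two logarithms of Lemma 3 is $O(\ell)$. This gives the iteration bound. The second assertion follows from Lemma 3(a).

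For the last assertion, $(x^\circ,Q^2\gamma e_{\bar B})$ is a $\gamma$-solution of the first auxiliary problem. Lemma 3(c) then forces $x'_i<H^4\gamma\le Q\gamma$ for $i\notin B$. The dual statement is symmetric. □

### 4.2. Analysis of the predictor step

**Lemma 4.** Put $W=e^Tw$, and let $\Lambda\ge1$ be at least $\log(t_+/t_-)+\log(t_+/t_*)$. A trial takes at most $3\Lambda/\eta$ iterations. Its output satisfies
$$xs\le t_*^2w,\qquad \sum_{i\in V}w_i\le192\eta\Lambda W.$$
For $i\notin V$ we have $x_i,s_i>0$ and $x_is_i\ge\frac34t_*^2w_i$. If $64\eta^2W<1$, then $V=\emptyset$.

**Proof.** The number of iterations is at most $2\Lambda/\eta+2\le3\Lambda/\eta$. After iteration $j$ we have $xs=(\nu^j)^2-z^2$, which gives the assertions about products and signs. The targets satisfy
$$\nu^j\ge t_j\sqrt w,\qquad|\nu^j-\nu^{j-1}|\le\eta t_j\sqrt w.$$

Let $v^j=\nu^j-\frac12(x/D+Ds)$ be the residual before iteration $j$. The step satisfies $\Delta x/D+D\Delta s=2v^j$, and its two summands are orthogonal. Hence $\frac12(\Delta x/D-D\Delta s)$ has norm $\|v^j\|$. On the coordinates that are not yet frozen, $x/D=Ds$ holds before the step, so this vector equals $z$ there.

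After the update of $D$, the quantity $\frac12(x_i/D_i+D_is_i)$ equals $\nu^j_i$ for $i\in V$. For $i\notin V$ it equals $\sqrt{(\nu_i^j)^2-z_i^2}$, which differs from $\nu_i^j$ by at most $z_i^2/\nu_i^j\le|z_i|/2$. Consequently,
$$\|v^{j+1}\|\le\tfrac12\|v^j\|+\eta t_{j+1}\sqrt W.$$
We have $\|v^1\|\le\eta t_1\sqrt W$ and $t_j\le\frac32t_{j+1}$. Induction gives $\|v^j\|\le4\eta t_j\sqrt W$.

An index frozen in iteration $j$ has $t_j^2w_i<4z_i^2$. So the weight frozen in one iteration is at most $64\eta^2W$. Summing over the iterations gives the bound on $V$. The last assertion follows because $w\ge e$. □

**Corollary 2.** A feasible pair with gap at most $\epsilon$ can be found in $O(\sqrt nL)$ iterations.

**Proof.** In the original scaling, run one trial with $w=e$, $\eta=1/(9\sqrt n)$ and $t_*=\sqrt{\epsilon/n}$. Take $t_-$ and $t_+$ to be the smallest and largest entries of $\sqrt{x^0s^0}$. Then $\Lambda=O(L)$ is admissible, and nothing is frozen. □

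**Lemma 5.** Suppose the problem has a 1-solution $(x^*,s^*)$ with at most $k$ entries greater than 1. Let $(x^\circ,s^\circ)$ be obtained by setting its other entries to zero. Then the set $B$ of the predictor step is $Q^2$-correct for $(x^\circ,s^\circ)$.

**Proof.** The pair $(x^\circ,s^\circ)$ is a 2-solution. Let $N=\lceil3k\log_2n\rceil\le4k\log_2n$ be the number of trials.

By Lemma 3, the starting pair of the trials is $Q$-feasible, with entries in $[1,H^9R]$. The trial parameters are therefore admissible as long as $w\le n^2e$. By Lemma 4, each trial increases $W$ by a factor of at most $1+1/(10k)$. Inductively,
$$W\le n\exp(N/(10k))\le n^2$$
holds throughout.

Each index is thus frozen in at most $\log_2n+0.145N/k$ trials. Call a trial *good* if it freezes no index in the support of $x^\circ+s^\circ$. The number of other trials is at most
$$k\log_2n+0.145N<N/2.$$

For a good trial, Lemma 1 applies with $\gamma=Q$ and $G=4H^2Q^2n^2$. Every unfrozen index has $\max\{x_i,s_i\}\ge HQ$, and every frozen index has $x^\circ_i=s^\circ_i=0$. Since $HQ+4H^2n^2Q\le Q^2$, the recorded set is $Q^2$-correct.

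More than half of the trials are good. So for each index, the majority decision agrees with the decision of some good trial. □

### 4.3. Analysis of the corrector step

**Lemma 6.** Suppose the problem has a 1-solution $(x^*,s^*)$. Then Layer takes $O(\sqrt{n\ell\Lambda}+k^2\Lambda^2\log n)$ iterations, and any set it returns is $K$-correct for $(x^*,s^*)$. It does not fail if

(i) $\min\{\|d\|_\infty,\|f\|_\infty\}\le M^3$, or

(ii) at most $k$ entries of $(x^*,s^*)$ exceed 1.

**Proof.** Case (i) follows from Lemma 3. Assume now that (i) does not hold.

In case (ii), Lemma 5 shows that $(x^\circ e_B,s^\circ e_{\bar B})$ is a $Q^3$-solution. The test therefore succeeds by Corollary 1.

Now suppose that the test succeeds, whether or not (ii) holds. Its output $(x',s')$ is a $2Q^4$-solution. Lemma 1 with $G=0$ gives
$$s_i^*\le Q^5\quad(i\in F),\qquad x_i^*\le Q^5\quad(i\in Z).$$
By Lemma 2, the restriction of $(x^*,s^*)$ to $E'$ is a $Q^6$-solution of the minor. Lemma 2 applied to $(x',s')$ shows that the data of the minor are at most $Q^6$. By Lemma 3, the set found in Step 5 is $Q^7$-correct on $E'$. Hence the returned set is $K$-correct.

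In every call to Barrier, one of $\Lambda_d,\Lambda_f$ is $O(\ell)$ and the other is $O(\Lambda)$. There are $O(k\log n)$ trials, with $O(k\Lambda^2)$ iterations each. This gives the iteration bound. □

### 4.4. Complexity bound

We work in the scaling of Sect. 3.4 and fix an optimal pair $(x^*,s^*)$. Every feasible pair satisfies
$$\rho(\|x\|_1+\|s\|_1)\le x^Ts^0+s^Tx^0=x^Ts+\rho.\tag{6}$$
In particular, $x^*,s^*\le e$.

**Lemma 7.** Throughout the algorithm,
$$x_i^*\le M^{-p_j}\quad(i\notin B_j),\qquad s_i^*\le M^{-q_j}\quad(i\in B_j).\tag{7}$$
Each round takes $O(\sqrt{nh}\,\ell+k^2h^2\ell^2\log n)$ iterations.

**Proof.** The two end sets satisfy (7). Consider the layer $E_j$ in some round. By (7) and the definition of $p'_j$ and $q'_j$,
$$x_i^*\le M^{-p'_j-1}\quad(i\notin B_j),\qquad s_i^*\le M^{-q'_j-1}\quad(i\in B_{j-1}).$$
Since $2n\kappa\le K$ and $M=K^2$, Lemma 2 shows that
$$\big(KM^{p'_j}x^*_{E_j},\ KM^{q'_j}s^*_{E_j}\big)\tag{8}$$
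is a 1-solution of the scaled minor. It also shows that the scaled data satisfy
$$\|d\|_\infty\le\tfrac12M^{p'_j-p_{j-1}+1}+1,\qquad\|f\|_\infty\le\tfrac12M^{q'_j-q_j+1}+1.\tag{9}$$

By Lemma 6, any returned set $C_j$ is $K$-correct for (8). Hence $B_{j-1}\cup C_j$ satisfies (7) with the pair $(p'_j,q'_j)$. It lies between $B_{j-1}$ and $B_j$, so the new sets form a chain.

Both $p'_j-p_{j-1}$ and $q'_j-q_j$ are at most $2h$, so $\Lambda=O(h\ell)$. The layers are disjoint. Their simultaneous Newton systems therefore form one system (3) with at most $3n$ variables, and the cost of the round is the largest cost of a layer. Lemma 6 completes the proof. □

**Lemma 8.** The algorithm performs $O\big(1+P/h+(n/k)\log h\big)$ rounds.

**Proof.** *Failed rounds.* Define the *depth* of an index $i$ as $-\log_M(x_i^*+s_i^*)$, which may be infinite. All grid intervals are dyadic. Call a dyadic interval of length $a$, with $2\le a\le h$, *crowded* if more than $k/2$ indices have depth within distance $2a$ of it.

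For a given length, each index is counted by at most six intervals. So the number of crowded intervals is at most
$$N_0=12(n/k)\log_2h.$$

Suppose layer $j$ fails. By Lemma 6(i) and (9),
$$p'_j-p_{j-1}\ge3,\qquad q'_j-q_j\ge3.$$
By Lemma 6(ii), more than $k$ entries of (8) exceed 1. By symmetry, assume that more than $k/2$ of them are primal. By (7), their depths lie in $[p_{j-1},p'_j+\frac12]$.

The two grid intervals ending at $\operatorname{next}(p_{j-1})$ cover $[p_{j-1},p'_j]$. The longer one has length $a\ge2$, and all these depths are within distance $a+\frac12$ of it. It is therefore crowded, and the algorithm bisects it.

No interval is bisected twice. Hence at most $N_0$ rounds fail, and at most $4N_0$ points are added to the grid.

*Successful rounds.* Consider the grid after all bisections. Let $\Phi(p)$ be the number of its points in $(0,p]$ for $p\ge0$, and minus the number of its points in $(p,0]$ for $p<0$. At every time,
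$$\Phi(p-1)\ge\Phi(p)-1,\qquad\Phi(\operatorname{next}(p))\ge\Phi(p)+2.$$
We claim that after $r$ successful rounds,
$$\Phi(p_j)\ge3j-r,\qquad\Phi(q_j)\ge3(r+1-j)-r.\tag{10}$$
The end pairs satisfy (10). For the other pairs, induction gives
$$\Phi(p'_j)\ge\min\{3j-r-1,\ 3(j-1)-r+2\}=3j-(r+1).$$
The same calculation gives $\Phi(q'_j)\ge3(r+2-j)-(r+1)$. This proves (10).

Take $r=2\Phi(P)+1$ and $j=\Phi(P)+1$. Then (10) gives $\Phi(p_j),\Phi(q_j)\ge\Phi(P)+2$, so $p_j,q_j>P$. Since $\Phi(P)\le P/h+4N_0$, the lemma follows. □

**Theorem 1.** Suppose $H\ge20n^2\kappa$. The algorithm returns a strictly feasible pair with gap at most $\epsilon$ after
$$O\left(\Big(1+\frac{L}{h\ell}+\frac nk\log h\Big)\Big(\sqrt{nh}\,\ell+k^2h^2\ell^2\log n\Big)\right)\tag{11}$$
iterations.

**Proof.** Lemmas 7 and 8 bound the cost of the rounds by (11).

Let $B$ be the final set, and put $\gamma=M^{-P}$. By (7), $(x^*e_B,s^*e_{\bar B})$ is a $\gamma$-solution. By Corollary 1, the final test succeeds in $O(\sqrt{nP}\,\ell+P\ell)$ iterations, which is also within (11).

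The projections change each entry by at most $2\sqrt nQ\gamma<\lambda\rho$. Since $x^0,s^0\ge\rho e$, the returned pair $(x,s)$ is strictly feasible. Moreover, $x_i\le2\lambda$ for $i\notin B$ and $s_i\le2\lambda$ for $i\in B$. By (6),
$$x^Ts\le2\lambda(\|x\|_1+\|s\|_1)\le\tfrac{\bar\epsilon}2(x^Ts+\rho).$$
As $\bar\epsilon\le1$, this gives $x^Ts\le\bar\epsilon\rho$. In the original scaling, the gap is at most $\epsilon$. □

We now choose the parameters and remove the assumption that $H$ is given.

**Theorem 2.** Let a strictly feasible point of $(P)$ and $(D)$ be given, and let $0<\epsilon\le(x^0)^Ts^0$. Define $L$ by (2), and put $\ell=\log(n\kappa)$. Without knowledge of $\kappa$, a feasible pair with $x^Ts\le\epsilon$ can be computed deterministically in
$$O\Big(\min\big\{\sqrt n\,L,\ (nL)^{5/7}\ell^{6/7}+n^{1/3}\ell^{2/3}L\big\}\Big)\tag{12}$$
iterations.

**Proof.** First let $H\ge20n^2\kappa$ be given, and write $\ell=\log H$. Put
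$$h_*=\min\Big\{\Big(\frac{L^4}{n^3\ell^{12}}\Big)^{1/7},\ \Big(\frac n{\ell^4}\Big)^{1/3}\Big\}.$$
If $h_*<1$, use Corollary 2. Otherwise let $h$ be the largest power of two not exceeding $h_*$, and let $k=\lceil nh\ell^2/L\rceil$.

We have $h\ell\le L$ and $\log h\le\log n\le\ell$. So the first factor in (11) is $O(L/(h\ell))$. For the second factor, the two terms defining $h_*$ give
$$k^2h^2\ell^2\log n\le2h^2\ell^3+\frac{2n^2h^4\ell^7}{L^2}\le4\sqrt{nh}\,\ell.$$
Thus (11) is $O(L\sqrt{n/h_*})$, and
$$L\sqrt{n/h_*}=\max\big\{(nL)^{5/7}\ell^{6/7},\ n^{1/3}\ell^{2/3}L\big\}.$$
The two cases together give (12) with $\ell=\log H$.

If $\kappa$ is unknown, start with $H=20n^2$. Abandon an attempt if it exceeds the iteration bound just proved, if it cannot be continued, or if its output is not feasible with gap at most $\epsilon$. Then square $H$ and try again. Switch to Corollary 2 as soon as $h_*<1$.

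An attempt succeeds at the latest when $H$ first reaches $20n^2\kappa$, and at that point $\log H=O(\log(n\kappa))$. Each squaring multiplies $L\sqrt{n/h_*}$ by at least $2^{2/3}$. The costs are therefore bounded by a geometric series, whose sum is (12). □

**Remark 1.** Suppose the starting point lies in the neighborhood used in [1],
$$\mathcal W(\tau,\beta)=\{(x,y,s)\text{ strictly feasible}:\ \|(\sqrt{\tau\mu}\,e-\sqrt{xs})^+\|\le\sqrt{\beta\tau\mu}\},\qquad\mu=x^Ts/n,$$
with fixed $\tau,\beta\in(0,1)$, and let $\epsilon\le(x^0)^Ts^0/2$. Then the weights $w=x^0s^0/(x^0s^0)_{\min}$ have $W=O(n)$. A trial with
$$\eta=\frac1{9\sqrt W},\qquad t_-=t_+=\sqrt{(x^0s^0)_{\min}},\qquad t_*=\sqrt{\epsilon/W}$$
freezes nothing and attains (1). Alternating its iterations with those of Theorem 2 gives the minimum of (1) and (12). The second term of (2) thus never makes the result worse than that of [1].

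## 5. Comparison of the bounds

We report no numerical experiments, and the constants have not been optimized. Table 1 compares the bounds when $\kappa\le n^{O(1)}$ and both $m$ and $n-m$ are proportional to $n$. Logarithmic factors are omitted.

**Table 1.** Worst-case iteration bounds

| $L$ | $\sqrt nL$ [1, 13] | Matrix-dependent bound [5] | Theorem 2 |
|---|---|---|---|
| $n^{3/4}$ | $n^{5/4}$ | $n^{5/2}$ | $n^{5/4}$ |
| $n^{9/10}$ | $n^{7/5}$ | $n^{5/2}$ | $n^{19/14}$ |
| $n$ | $n^{3/2}$ | $n^{5/2}$ | $n^{10/7}$ |
| $n^{4/3}$ | $n^{11/6}$ | $n^{5/2}$ | $n^{5/3}$ |
| $n^2$ | $n^{5/2}$ | $n^{5/2}$ | $n^{7/3}$ |

The bound of [5] becomes smaller than ours beyond $L=n^{13/6}$. The bound of [13] can be smaller when the rank is much less than $n$.

The classical setting has integer data of input length $L_0\ge n$, a starting point with entries between $2^{-O(L_0)}$ and $2^{O(L_0)}$, and $\epsilon=2^{-O(L_0)}$. There, Theorem 2 replaces $O(\sqrt nL_0)$ by $O(n^{3/7}L_0\log^{6/7}(n\kappa))$.

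## 6. Conclusions

We gave a deterministic predictor-corrector algorithm for LO with the iteration bound (12). When the circuit imbalance is polynomial in $n$, it lowers the exponent of $n$ in the bound $\sqrt nL$ from $1/2$ to $3/7$ for $L\ge n$, and to $1/3$ for $L\ge n^{4/3}$, up to logarithmic factors. The algorithm works on auxiliary problems and does not keep its iterates in a neighborhood of the original central path. We leave open whether the exponent $5/7$ in (12) can be lowered, and whether a gain with comparable exponents is possible without a bound on the circuit imbalance.
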